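# A short proof of trek separation for Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trek separation theorem of Sullivant, Talaska and Draisma computes the generic rank of each submatrix of the covariance matrix in a Gaussian graphical model. We give a short, self-contained proof that treats directed, undirected and bidirected edges at once. The covariance matrix is a block of the inverse of a sparse matrix that is symmetric up to the order of its columns. Separating sets correspond to zero blocks of this matrix, and the required zero block is found by differentiating a linear dependence. No determinant is expanded, and no theorem on flows or matchings is used.

## 1. Introduction

A Gaussian graphical model is a family of covariance matrices $\Sigma$ whose parameters are attached to the vertices and edges of a graph. Conditional independence statements and tetrad constraints both assert that some submatrix $\Sigma_{A,B}$ has low rank. Sullivant, Talaska and Draisma [13] found all constraints of this form: the generic rank of $\Sigma_{A,B}$ is the least number of vertices needed to block, in a suitable sense, every trek from $A$ to $B$.

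Their proof expands the minors of $\Sigma$ using the Cauchy–Binet formula and the Gessel–Viennot–Lindström lemma, and then applies Menger's theorem. Undirected edges require power series and a theorem of Fomin [6]. Bidirected edges are removed by a subdivision, which must be shown to preserve both ranks and separator sizes. Finally, a parameter can occur on both sides of a trek system, so cancellation has to be ruled out. The cancellation-free expansions in [2] extend the result to directed cycles, and the account in [3, Section 11] also proceeds through subdivision, trek systems and Menger's theorem.

The proof given here needs none of these steps. It consists of one lemma on symmetric matrices, proved from scratch, and one dimension count. The two inequalities of the theorem are obtained together, for all three kinds of edges.

Several ingredients have a history. The auxiliary graph is the one in [13], with extra edges for the bidirected part as in [16]. The dimension count is the nullity theorem [8]. For matrices with unrelated entries, the passage between path problems and matching problems goes back to Ingleton and Piff [9]; see [14, 15] for the associated rank formulas. Dai, Albrecht, Spirtes and Zhang [1] note that this duality allows the trek criterion to be restated in terms of matchings.

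Lemma 3.1 below is a symmetric version of the Frobenius–König theorem, which Edmonds [4] treated by linear algebra. The closest statement we know is the Hall-type condition of Li et al. [10, Lemma 1] for the independence of rows of a patterned symmetric matrix. Our proof of the lemma sorts rows and columns by whether their deletion lowers the rank, as in [7], and uses a first-order identity familiar from spaces of matrices of bounded rank [5, 11]. What we add is the reduction of trek separation to a single symmetric matrix, and the short argument by which its symmetry disposes of the repeated parameters.

Section 2 states the results for directed, undirected and mixed graphs. It also corrects a slip in the definition of $t$-separation for mixed graphs in [13]. Section 3 contains the proofs, and the main argument is all in Section 3.1.

## 2. Treks and $t$-separation

Throughout, $G$ is a graph without loops on $V=\{1,\dots,m\}$. The sets $A,B\subseteq V$ are arbitrary; they may overlap and may differ in size. A path may repeat vertices or consist of a single vertex. *Generic* means outside a proper algebraic subset of the parameter space.

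### 2.1. Directed graphs

Let $G$ be a directed acyclic graph. Let $\Lambda$ have ones on the diagonal, an entry $-\lambda_{ij}$ in position $(i,j)$ for each edge $i\to j$, and zeros elsewhere. The model consists of the matrices $\Sigma=\Lambda^{-\top}\Phi\Lambda^{-1}$, where the $\lambda_{ij}$ are real and $\Phi$ is diagonal and positive definite.

A *trek* from $a$ to $b$ is a pair $(P_L,P_R)$ of directed paths that start at a common vertex and end at $a$ and $b$, respectively. A pair $(C_A,C_B)$ of vertex sets *$t$-separates* $A$ from $B$ if, in each trek from $A$ to $B$, the path $P_L$ meets $C_A$ or the path $P_R$ meets $C_B$.

**Theorem 2.1** ([13, Theorem 2.8]). *The rank of $\Sigma_{A,B}$ is at most the minimum of $\#C_A+\#C_B$ over all pairs that $t$-separate $A$ from $B$, with equality for generic parameters.*

### 2.2. Undirected graphs

For an undirected graph the model consists of the matrices $\Sigma=K^{-1}$, where $K$ is symmetric positive definite and its off-diagonal entries vanish outside the edges of $G$.

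**Theorem 2.2** ([13, Theorem 2.15]). *The rank of $\Sigma_{A,B}$ is at most the minimum size of a vertex set that meets every path from $A$ to $B$, with equality for generic parameters.*

### 2.3. Mixed graphs

In a mixed graph, $V$ is partitioned as $U\cup W$, with undirected edges $i-j$ inside $U$ and bidirected edges $i\leftrightarrow j$ inside $W$. The directed edges form no cycle, and none of them points from $W$ to $U$. Two vertices may be joined by edges of different kinds. The model consists of the matrices

$$
\Sigma=\Lambda^{-\top}\begin{pmatrix}K^{-1}&0\\0&\Phi\end{pmatrix}\Lambda^{-1}.
$$

Here $\Lambda$ is as before, and $K=(k_{ij})$ and $\Phi=(\phi_{ij})$ are symmetric positive definite matrices indexed by $U$ and $W$. Off the diagonal, $K$ is supported on the undirected edges and $\Phi$ on the bidirected edges.

**Definition 2.3.** A *trek* from $a$ to $b$ is a triple $(P_L,P_M,P_R)$. The outer parts $P_L$ and $P_R$ are directed paths ending at $a$ and $b$. The middle part $P_M$ joins the source of $P_L$ to the source of $P_R$, and is either an undirected path (possibly a single vertex) or one bidirected edge.

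A triple $(C_L,C_M,C_R)$ of vertex sets *blocks* the trek if $P_L$ meets $C_L$, or $P_R$ meets $C_R$, or $P_M$ is undirected and meets $C_M$. The triple *$t$-separates* $A$ from $B$ if it blocks every trek from $A$ to $B$. Its *size* is $\#C_L+\#C_M+\#C_R$.

**Theorem 2.4** (Trek separation; [13, Theorem 2.17]). *For every $\Sigma$ in the model of a mixed graph $G$,*

$$
\operatorname{rk}\Sigma_{A,B}\le\min\{\#C_L+\#C_M+\#C_R:\ (C_L,C_M,C_R)\text{ $t$-separates $A$ from $B$}\},
$$

*with equality for generic parameters. In particular, $\operatorname{rk}\Sigma_{A,B}\le r$ throughout the model if and only if some triple of size at most $r$ $t$-separates $A$ from $B$.*

One point in Definition 2.3 needs comment. A trek is *simple* if none of its three parts repeats a vertex, and different parts share no vertices other than the sources of $P_L$ and $P_R$. For mixed graphs, the definition printed in [13] asks only that the simple treks be blocked, whereas the proof there applies Menger's theorem to all treks. The latter reading is the correct one.

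**Example 2.5.** Let $U=V=\{1,2,3,4\}$, with edges $1\to3$, $2-3$ and $3-4$. Take $A=\{2,3\}$ and $B=\{3,4\}$. The triple $(\varnothing,\{3\},\varnothing)$ has size one and blocks every simple trek from $A$ to $B$. However, the parameters

$$
\lambda_{13}=1,\qquad K=\frac14\begin{pmatrix}4&0&0&0\\0&2&-1&0\\0&-1&2&-1\\0&0&-1&2\end{pmatrix}
\qquad\text{give}\qquad
\Sigma_{A,B}=\begin{pmatrix}2&1\\5&2\end{pmatrix},
$$

which has rank two. The unblocked trek is $(1\to3,\ 1,\ 1\to3)$.

The two readings can give different minima only when a directed edge points at an endpoint of an undirected edge. In particular, they agree for undirected graphs, for graphs without undirected edges and for ancestral graphs [12].

**Proposition 2.6.** *If no endpoint of an undirected edge has a parent, then the minimum in Theorem 2.4 is unchanged when only simple treks have to be blocked.*

This proposition is not used in the proofs of the theorems.

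## 3. Proofs

### 3.1. Proof of Theorem 2.4 (mixed graphs)

The rank of a matrix involving indeterminates is taken over the field of real rational functions in those indeterminates. A matrix with no rows or no columns counts as zero.

**Lemma 3.1.** *Let $S$ be a symmetric matrix whose nonzero entries on and above the diagonal are distinct indeterminates. For every set $X$ of rows and every set $Y$ of columns,*

$$
\operatorname{rk}S_{X,Y}=\min\{\#(X\setminus P)+\#(Y\setminus Q):\ P\subseteq X,\ Q\subseteq Y,\ S_{P,Q}=0\}.\tag{1}
$$

*Proof.* Deleting a row or column lowers the rank by at most one, which gives the inequality $\le$. For the converse, start from $S_{X,Y}$ and repeatedly delete a row or column whose deletion lowers the rank, until there is none. It suffices to show that the remaining matrix $N=S_{P,Q}$ is zero. Suppose it is not.

Each column of $N$ is a linear combination of the others, so no coordinate vanishes identically on $\ker N$. Since the field is infinite, there is a vector $y$ with $Ny=0$ and no zero coordinate. Likewise, there is a vector $x$ with $x^\top N=0$ and no zero coordinate. Let $t=N_{pq}$ be any nonzero entry. Differentiating $Ny=0$ with respect to $t$ and multiplying on the left by $x^\top$ gives

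$$
x^\top\frac{\partial N}{\partial t}\,y=0.\tag{2}
$$

If $t$ occurred only once in $N$, then (2) would read $x_py_q=0$, which is false. So $t$ occurs twice, at $(p,q)$ and at $(q,p)$, and both $p$ and $q$ belong to $Z=P\cap Q$.

Thus all nonzero entries of $N$ lie in the symmetric block $S_{Z,Z}$. We may therefore replace $x_i$ by $y_i$ for all $i\in Z$ and still have $x^\top N=0$. Now (2) reads $2y_py_q=0$, a contradiction. $\square$

*Proof of Theorem 2.4.* The parameters range over a nonempty open subset of a real vector space, on which the minors of $\Sigma$ are rational functions without poles. So it suffices to prove equality when the parameters are indeterminates.

*Step 1: a sparse matrix.* Extend $K$ to a $V\times V$ matrix $\widetilde K$ by adding the diagonal entries $k_{ww}=1/\phi_{ww}$ for $w\in W$, and use these as indeterminates in place of the $\phi_{ww}$. Let $\Psi$ be the off-diagonal part of $\Phi$, padded with zeros to a $V\times V$ matrix. Then $\Sigma=\Lambda^{-\top}(\widetilde K^{-1}+\Psi)\Lambda^{-1}$. Define

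$$
T=\begin{pmatrix}\Lambda^\top&-I&-\Psi\\0&\widetilde K&-I\\0&0&\Lambda\end{pmatrix},
$$

with rows and columns indexed by $\widetilde V=V_L\cup V_M\cup V_R$, a union of three disjoint copies of $V$. The matrix $T$ is invertible and has no zero on its diagonal. Back substitution shows that the upper right block of $T^{-1}$ is $\Sigma$, so $\Sigma_{A,B}=(T^{-1})_{A_L,B_R}$.

Formula (1) holds with $T$ in place of $S$. To see this, exchange the first and third block columns of $T$. Then multiply on both sides by $\operatorname{diag}(I,-D,E)$, where $D$ and $E$ are diagonal matrices of new indeterminates $d_i$ and $e_i$. These operations preserve the rank and zero pattern of every submatrix, up to the order of the columns. The result is the symmetric matrix

$$
\begin{pmatrix}-\Psi&D&\Lambda^\top E\\D&D\widetilde KD&0\\E\Lambda&0&0\end{pmatrix}.
$$

Its nonzero entries on and above the diagonal are $d_i$, $e_i$, $-\phi_{ij}$, $d_id_jk_{ij}$ and $-e_i\lambda_{ij}$. They arise from $d_i,e_i,\phi_{ij},k_{ij},\lambda_{ij}$ by an invertible rational change of variables. Hence they may be taken as the indeterminates, and Lemma 3.1 applies.

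*Step 2: a dimension count.* Put $X=\widetilde V\setminus B_R$ and $Y=\widetilde V\setminus A_L$. Consider the space of vectors $z$ such that $z$ vanishes on $A_L$ and $Tz$ vanishes outside $B_R$. In the coordinates $z_Y$, this space is $\ker T_{X,Y}$. In the coordinates $(Tz)_{B_R}$, it is $\ker\Sigma_{A,B}$. Therefore

$$
\#B-\operatorname{rk}\Sigma_{A,B}=\#Y-\operatorname{rk}T_{X,Y}.
$$

Substituting (1) and using $\#X+\#B=3m$, we obtain

$$
\operatorname{rk}\Sigma_{A,B}=\min\{3m-\#P-\#Q:\ P\subseteq X,\ Q\subseteq Y,\ T_{P,Q}=0\}.\tag{3}
$$

*Step 3: zero blocks and separators.* Let $\widetilde G$ be the directed graph on $\widetilde V$ with an edge $p\to q$ whenever $p\ne q$ and $T_{pq}\neq0$. Its edges are

- $j_L\to i_L$ and $i_R\to j_R$ for each edge $i\to j$ of $G$;
- $i_M\to j_M$ and $j_M\to i_M$ for each edge $i-j$;
- $i_L\to j_R$ and $j_L\to i_R$ for each edge $i\leftrightarrow j$;
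- $i_L\to i_M$ and $i_M\to i_R$ for each vertex $i$.

A directed path from $a_L$ to $b_R$ is thus a trek from $a$ to $b$, read up $P_L$, across $P_M$ and down $P_R$. Regard a triple $(C_L,C_M,C_R)$ as a subset $C$ of $\widetilde V$. It $t$-separates $A$ from $B$ exactly when $C$ meets every directed path from $A_L$ to $B_R$. We show that (3) is the least size of such a set.

Let $P,Q$ be as in (3). They are disjoint because $T$ has no zero on its diagonal, so $C=\widetilde V\setminus(P\cup Q)$ has size $3m-\#P-\#Q$. A path that starts in $A_L$ and avoids $C$ must start in $P$, since $Q\subseteq Y$. It stays in $P$ because $T_{P,Q}=0$. As $P\subseteq X$, it never reaches $B_R$.

Conversely, let $C$ meet every path from $A_L$ to $B_R$. Let $P$ be the set of vertices reachable from $A_L$ by paths avoiding $C$, and let $Q=\widetilde V\setminus(P\cup C)$. Then $P$ misses $B_R$, the set $Q$ misses $A_L$, and no edge leads from $P$ to $Q$. So $P,Q$ are as in (3), and $3m-\#P-\#Q=\#C$. $\square$

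### 3.2. Proofs of Theorems 2.1 and 2.2 (directed and undirected graphs)

For a directed acyclic graph, apply Theorem 2.4 with $W=V$. The middle part of every trek is a single vertex, which lies on $P_L$. So any $t$-separating triple can be replaced by $(C_L\cup C_M,\varnothing,C_R)$, which is no larger. The $t$-separating triples with empty middle set are the $t$-separating pairs of Section 2.1.

For an undirected graph, take $U=V$. A trek is then an undirected path $P_M$, and $P_L$ and $P_R$ are its endpoints. So any $t$-separating triple can be replaced by $(\varnothing,C_L\cup C_M\cup C_R,\varnothing)$, which is no larger. A triple $(\varnothing,C,\varnothing)$ $t$-separates $A$ from $B$ exactly when $C$ meets every path from $A$ to $B$. $\square$

### 3.3. Proof of Proposition 2.6 (simple treks)

Let $(C_L,C_M,C_R)$ block every simple trek from $A$ to $B$. A vertex of $C_M$ that has a parent is on no undirected edge. If it lies on an undirected middle part, it is therefore the whole middle part and also lies on $P_L$. Moving all such vertices to $C_L$ does not increase the size, so we may assume that no vertex of $C_M$ has a parent.

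We claim that every trek from $A$ to $B$ is now blocked. After erasing cycles, we may assume that none of its three parts repeats a vertex. The vertices of $P_L$ and $P_R$ other than the two sources have parents, so they do not lie on $P_M$. If $P_L$ and $P_R$ are disjoint, the trek is therefore simple, and hence blocked.

Otherwise, let $c$ be the last vertex of $P_L$ that lies on $P_R$. The portions of $P_L$ and $P_R$ starting at $c$, with middle part $c$, form a simple trek. If $C_L$ or $C_R$ blocks it, then the original trek is blocked too. If not, then $c\in C_M$, so $c$ has no parent and is the source of both $P_L$ and $P_R$. In that case $P_M$ is the single vertex $c$, and $C_M$ blocks the original trek. $\square$

## 4. Conclusions and open problems

Trek separation follows from the fact that the rank of any submatrix of a generic sparse symmetric matrix is determined by its zero blocks. Section 3.1 uses acyclicity only to know that $\Lambda$ is invertible. If directed cycles are allowed, $\det\Lambda$ still has constant term $1$, and the same proof gives Theorem 2.4 on the set of parameters where $\det\Lambda\ne0$. This extension was anticipated in [13] and proved for graphs with directed and bidirected edges in [2].

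The argument computes ranks, and does not give the explicit expansions of nonzero minors found in [2]. It also leaves aside the polynomial constraints on mixed graph models that are not minors of $\Sigma$, such as the Verma constraints discussed in [3]. It would be interesting to know whether these too correspond to zero blocks of a larger sparse matrix.
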